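\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\VCdim}{VCdim}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\ind}{\mathbf 1}

\title{Revisiting the VC Dimension of Equality Separators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that tests whether a point lies on a hyperplane can express \texttt{XOR}.
Lau, Seck, Meliopoulos, Lee and Ndiaye showed, by a long case analysis, that these \textit{strict equality separators} have VC dimension $2n+1$ in $\R^n$.
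We prove their theorem from the definitions in a few lines.
List a shattered set in any order.
At each point, take the dimension spanned by the list up to that point and subtract the dimension spanned from that point on.
This integer lies between $-n$ and $n$ and increases at every step, so there are at most $2n+1$ points.
The moment curve attains the bound.
Separately, we show that the upper bound $2n+3$ they state for separators with a margin does not hold in general.
\end{abstract}

\section{Introduction}

\paragraph{Classification by an equation}
On $\{0,1\}^2$, the function \texttt{XOR} equals $1$ exactly on the line $x_1+x_2=1$.
Starting from this example, \citet{lau} study classifiers that put one class on a hyperplane and the other class off it.
Their main theorem says that these classifiers have VC dimension $2n+1$ in $\R^n$, compared with $n+1$ for halfspaces.
Most of their proof is spent constructing, for each configuration of $2n+2$ points, a labeling that no classifier fits.

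\paragraph{Cutting a list}
No such construction is needed. One short family of labelings serves for every configuration:
\begin{center}
However $2n+2$ points are listed, some cut of the list into a beginning and an end\\
cannot be classified by a strict equality separator.
\end{center}
The reason is that every cut that can be classified uses up a dimension on its left or on its right, and each side has only $n$ dimensions available.

\paragraph{Contributions}
The value $2n+1$ is due to \citet{lau}. This note adds the following.
\begin{itemize}
\item We give a short proof for all $n\ge1$.
The upper bound follows from the monotonicity of one integer sequence.
It needs no analysis of degenerate configurations, no count of labelings and no earlier result on VC dimension.
\item We give a counterexample to the upper bound that they state for the version with a margin.
Their main theorem is unaffected, and our proof of it does not use this example.
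\end{itemize}

\section{Equality separator: expressivity revisited}

Let $A_n$ be the set of affine functions $h(\x)=\mathbf w^T\x+b$ on $\R^n$, where $n\geq 1$ and $\mathbf w=\mathbf 0$ is allowed.
We write $\ind(\cdot)$ for the indicator of a condition.
The next two definitions are those of \citet{lau}.

\begin{definition}\label{def:strict}
The class of \textit{strict equality separators} is
\[
\mathcal H=\{\x\mapsto\ind(h(\x)=0):h\in A_n\}\cup\{\x\mapsto\ind(h(\x)\ne0):h\in A_n\}.
\]
\end{definition}

Thickening the hyperplane to a margin gives a second class.

\begin{definition}\label{def:margin}
For $\epsilon>0$, the class of \textit{$\epsilon$-error separators} is
\[
\mathcal H_\epsilon=\{\x\mapsto\ind(|h(\x)|\le\epsilon):h\in A_n\}\cup\{\x\mapsto\ind(|h(\x)|>\epsilon):h\in A_n\}.
\]
\end{definition}

\subsection{VC dimension}

A class \textit{shatters} a finite set if it realizes every $\{0,1\}$-labeling of the set.
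Its VC dimension is the supremum of the sizes of the sets it shatters.

\begin{theorem}[{\citealp[Theorem 2.3]{lau}}]\label{thm:main}
For every $n\ge1$, the class of Definition~\ref{def:strict} satisfies $\VCdim(\mathcal H)=2n+1$.
\end{theorem}

Appendix~\ref{app:vc} contains the full proof, and the idea can be seen in $\R^2$.
Write $\aff$ for the affine hull.
Five points with no three collinear are shattered, because some line meets exactly the smaller class.
Reading them from left to right gives the following dimensions.
\begin{center}
\begin{tabular}{lrrrrr}
\toprule
$k$ & $1$ & $2$ & $3$ & $4$ & $5$\\
\midrule
$\dim\aff(\x_1,\dots,\x_k)$ & $0$ & $1$ & $2$ & $2$ & $2$\\
$\dim\aff(\x_k,\dots,\x_5)$ & $2$ & $2$ & $2$ & $1$ & $0$\\
Difference & $-2$ & $-1$ & $0$ & $1$ & $2$\\
\bottomrule
\end{tabular}
\end{center}
For any list, a line that picks out the points before a cut makes the first dimension rise across that cut.
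A line that picks out the points after the cut makes the second dimension fall.
Either way the difference rises, and the range from $-2$ to $2$ leaves no room for a sixth point.

\begin{corollary}[{\citealp[lower bound in Corollary 2.4]{lau}}]
For every $\epsilon>0$, $\VCdim(\mathcal H_\epsilon)\ge2n+1$.
\end{corollary}

Indeed, multiplying $h$ by a large constant moves all its nonzero values on a finite set outside $[-\epsilon,\epsilon]$.

Their corollary also asserts $\VCdim(\mathcal H_\epsilon)\le2n+3$.
That half is derived from a separate premise, namely that the classifiers $\ind(|h(\x)|\le\epsilon)$ alone have VC dimension $n+1$.
Appendix~\ref{app:margin} shows that both the premise and the bound fail.

\begin{proposition}\label{prop:margin}
If $k\ge1$ and $n=k(2k+3)+1$, then $\VCdim(\mathcal H_\epsilon)\ge2n+k-2$.
In particular, $\VCdim(\mathcal H_\epsilon)\ge2n+4$ for $n=91$.
\end{proposition}

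\subsection{Related works from learning theory and geometry}

\paragraph{The original proof}
is in \citet[Appendix B.3]{lau}.
For the upper bound, it divides $2n+2$ points into sets of sizes $n$, $n$ and $2$.
It then distinguishes three cases by rank and exchanges labels through a series of subcases.
For the lower bound, it takes points in general position and shows by induction that some hyperplane meets exactly the smaller class.
We keep their idea of fitting the smaller class.
We replace the induction by the classical device of a polynomial with prescribed roots on the moment curve \citep[Section 5.4]{matousek}.

\paragraph{Counting}
gives another route to the upper bound.
Zero sets of nonzero affine functions have VC dimension $n$, a special case of a theorem of \citet{guingona}.
The union of two classes of VC dimension $n$ has VC dimension at most $2n+1$ \citep[Exercise 6.11]{ssbd}.
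When written out, this route bounds the number of subsets cut out by hyperplanes by a binomial sum, through the Sauer--Shelah lemma or by counting affine bases.
It then compares twice that sum with the number of all $2^{2n+2}$ labelings.
Our argument omits both steps.
It also proves more, since it finds an unrealizable labeling among $2n+1$ labelings fixed in advance.

\paragraph{Chains and thresholds}
are familiar tools.
The VC dimension of an intersection-closed class is at most the length of its longest chain (see, e.g., \citealp{chen}), although $\mathcal H$ is not such a class.
The principle that equations cannot encode long linear orders is known in model theory \citep{pillay}.
In communication complexity, \citet[Proposition 5.1]{goos} use Ramsey's theorem to show that Greater-Than is not a Boolean combination of boundedly many zero patterns of bounded-rank matrices.
Our proof is a sharp instance of this principle, obtained by following one chain from each end of the list.
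We have not seen it used for Theorem~\ref{thm:main}.

\paragraph{Limitations/Extensions}
We do not determine $\VCdim(\mathcal H_\epsilon)$ exactly.
The results of \citet{lau} on closing numbers are independent of Theorem~\ref{thm:main} and are not treated here.

\section{Conclusion}

Strict equality separators shatter at most $2n+1$ points because there are $2n+1$ integers from $-n$ to $n$.
The cuts of a single list already force this bound, and points on the moment curve attain it.
Exact equality matters: with a margin, the VC dimension can exceed $2n$ by an arbitrarily large amount.

\begin{thebibliography}{7}

\bibitem[Chen et~al.(2019)]{chen}
Justin Chen, Christopher Eur, Greg Yang, and Mengyuan Zhang.
Free resolutions of function classes via order complexes.
arXiv:1909.02159, 2019.

\bibitem[G\"o\"os et~al.(2025)]{goos}
Mika G\"o\"os, Nathaniel Harms, Valentin Imbach, and Dmitry Sokolov.
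Sign-rank of $k$-Hamming distance is constant.
arXiv:2506.12022, 2025.

\bibitem[Guingona et~al.(2021)]{guingona}
Vincent Guingona, Alexei Kolesnikov, Julie Nierwinski, and Richard Soucy.
Littlestone and VC-dimension of families of zero sets.
arXiv:2109.04805, 2021.

\bibitem[Lau et~al.(2024)]{lau}
Matthew Lau, Ismaila Seck, Athanasios P. Meliopoulos, Wenke Lee, and Eugene Ndiaye.
Revisiting non-separable binary classification and its applications in anomaly detection.
\textit{Transactions on Machine Learning Research}, 2024. arXiv:2312.01541.

\bibitem[Matou\v{s}ek(2002)]{matousek}
Ji\v{r}\'{\i} Matou\v{s}ek.
\textit{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem[Pillay and Srour(1984)]{pillay}
Anand Pillay and Gabriel Srour.
Closed sets and chain conditions in stable theories.
\textit{Journal of Symbolic Logic}, 49(4):1350--1362, 1984.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{ssbd}
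Shai Shalev-Shwartz and Shai Ben-David.
\textit{Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press, 2014.

\end{thebibliography}

\appendix

\section*{Appendix contents}
\begin{enumerate}
\item Appendix~\ref{app:vc} is the entire proof of the main theorem.
\item Appendix~\ref{app:margin} gives the counterexample for $\epsilon$-error separators and can be read independently.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:main}: VC dimension in \texorpdfstring{$\R^n$}{Rn}}
\label{app:vc}

The claim is that $\VCdim(\mathcal H)=2n+1$ for every $n\ge1$.
Lemmas~\ref{lem:lower} and~\ref{lem:upper} give one inequality each.

\begin{lemma}\label{lem:lower}
$\VCdim(\mathcal H)\ge2n+1$.
\end{lemma}

\begin{proof}
Label the points $\x_t=(t,t^2,\dots,t^n)$, $t=1,\dots,2n+1$, in any way.
Let $S$ be the set of indices of the smaller class, so $|S|\le n$.
Define $\mathbf w$ and $b$ by expanding
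\[
\prod_{s\in S}(t-s)=b+w_1t+\dots+w_nt^n,
\]
where the empty product is $1$.
Then $h(\x)=\mathbf w^T\x+b$ vanishes at $\x_t$ exactly when $t\in S$.
Hence $\ind(h=0)$ or $\ind(h\ne0)$ realizes the labeling.
\end{proof}

\begin{lemma}\label{lem:upper}
$\VCdim(\mathcal H)\le2n+1$.
\end{lemma}

\begin{proof}
Suppose that $\mathcal H$ shatters $\x_1,\dots,\x_m$.
For $1\le k\le m$, put
\[
d_k=\dim\aff(\x_1,\dots,\x_k)-\dim\aff(\x_k,\dots,\x_m)\in\{-n,\dots,n\}.
\]
Fix $k<m$, and label the first $k$ points $1$ and the others $0$.
Since this labeling is realized, some affine function vanishes on one of the two classes and at no point of the other.
It also vanishes on the affine hull of the former class, so
\[
\x_{k+1}\notin\aff(\x_1,\dots,\x_k)
\qquad\text{or}\qquad
\x_k\notin\aff(\x_{k+1},\dots,\x_m).
\]
In passing from $d_k$ to $d_{k+1}$, the first dimension cannot fall and the second cannot rise.
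By the last display, at least one of them changes.
Thus $d_1<d_2<\dots<d_m$, which gives $m\le2n+1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:margin}: VC dimension with a margin}
\label{app:margin}

Let $d=n-1=k(2k+3)$. We must shatter $2d+k$ points of $\R^n$.
Each of $d$ weights will control a pair of points, and the freedom left in these weights will control $k$ extra points.

\begin{proof}
By rescaling, assume $\epsilon=1$.
We use only the functions $h(\x,s)=\mathbf u^T\x+s$ on $\R^d\times\R$, with $\mathbf u\in\R^d$.
A point is \textit{inside} if $|h|\le1$ there, and \textit{outside} otherwise.
Take the $d$ pairs $(\pm\mathbf e_i,1)$, where the $\mathbf e_i$ are the standard basis vectors.
Add the $k$ points $(\mathbf a_j,0)$, where the $\mathbf a_j$ are the rows of a $k\times d$ matrix $M$ chosen below.
The $j$th extra point is inside exactly when $|(M\mathbf u)_j|\le1$.

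The values of $h$ on the $i$th pair are $1\pm u_i$.
A prescribed inside/outside pattern therefore puts each coordinate into one of three types:
\begin{itemize}
\item \textit{zero}: both points are inside, which means $u_i=0$;
\item \textit{signed}: exactly one is inside, which means $0<|u_i|\le2$ with a prescribed sign;
\item \textit{large}: both are outside, which means $|u_i|>2$ with either sign.
\end{itemize}
Since $\mathcal H_\epsilon$ is closed under flipping labels, it suffices to realize the patterns with at least as many large coordinates as zero coordinates.

\medskip\noindent\textbf{Case 1: at most $k$ large coordinates.}
Divide the coordinates into $k$ fixed groups of size $2k+3$.
Let $M_0$ be the matrix for which $(M_0\mathbf u)_j$ is the sum of the coordinates in group $j$.
We show that each such sum can be made less than $1$ or greater than $1$ in absolute value, as desired, while respecting the types.

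At most $2k$ coordinates are zero or large, so each group has at least three signed coordinates.
Two of them have the same sign.
Give these two magnitude $2$, and make the group's other signed coordinates so small that the signed coordinates have sum $\sigma$ with $|\sigma|>2$.
If the group has no large coordinate, this gives one outcome, and making all its signed coordinates small gives the other.
If it has $r\ge1$ large coordinates, choose $\tau\in\{-\sigma,\sigma\}$, and set one of them to $r\tau$ and the rest to $-\tau$.
The group then sums to $\sigma+\tau$, which is $0$ or $2\sigma$ as desired.

So each pattern in this case is realized for $M_0$ by some $\mathbf u$ with $|(M_0\mathbf u)_j|\ne1$ for all $j$.
There are finitely many patterns, so the same vectors $\mathbf u$ work for every $M$ close enough to $M_0$.
Fix such an $M$ with all $k\times k$ minors nonzero.
This is possible because such matrices are dense.

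\medskip\noindent\textbf{Case 2: at least $k+1$ large coordinates.}
Let $J$ consist of $k+1$ of them.
Put $z_j=0$ if the $j$th extra point is to be inside, and $z_j=2$ otherwise.
Choose the coordinates of $\mathbf u$ outside $J$ according to their types.
Any $k$ columns of $M$ are independent, so we can solve $M\mathbf u=\mathbf z$ for the coordinates in $J$.
For the same reason, some $\mathbf y\in\ker M$ has support exactly $J$.
For sufficiently large $t$, every coordinate of $\mathbf u+t\mathbf y$ in $J$ exceeds $2$ in absolute value, and $M(\mathbf u+t\mathbf y)=\mathbf z$.
This realizes the pattern.

\medskip
Every labeling is realized, so the $2d+k=2n+k-2$ points are distinct and shattered.
Taking $k=6$ gives $n=91$ and $2n+4$ points.
\end{proof}

In any dimension, the pairs $(\pm\mathbf e_i,1)$ alone are shattered without flipping labels.
Hence the classifiers $\ind(|h(\x)|\le\epsilon)$ have VC dimension at least $2n-2$, which exceeds $n+1$ for $n\ge4$.

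\end{document}
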